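# Imperfect Scheduling without Stationarity: The Buffer Size Needed to Approach the Scheduler's Ratio in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng, Chen, Xia, and Fang proved that, in a time-invariant wireless network, a ρ-approximate scheduler leads in the limit to a ρ-approximation of the maximum aggregate utility. We remove the time-invariance. Sources, utilities, and allowed schedules may change arbitrarily in every slot. The benchmark knows the future, schedules perfectly, and has buffers of size $W$. We use the flow-level model, in which admitted traffic loads all links of its path at once. Waiting traffic may be discarded, and traffic that is never discarded earns utility. For nonnegative, nondecreasing, continuous concave utilities and paths of at most $L$ links, we give an online algorithm with buffers of size $B$ and ratio $\rho+24(W/B)\ln(L+1)$. The bound depends on neither the network size nor the slopes of the utilities. For $L\ge2$ and $0<\epsilon<\rho/9$, we show that $B=\Theta(W\log L/\epsilon)$ is necessary and sufficient for ratio $\rho+\epsilon$ among online policies that obtain their schedules from the scheduler.

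**Index Terms**—Cross-layer design, imperfect scheduling, congestion control, online algorithms, finite buffers.

## 1 Introduction

Joint congestion control and scheduling decides how fast each source sends and how the allowed transmission configurations share the time. Price-based methods separate the two decisions. The hard part that remains is *global scheduling*, the search for a configuration of maximum total price. It is NP-hard in many interference models, so one has to work with a scheduler that is only guaranteed to come within a factor ρ of the maximum.

Zheng et al. [1, Theorem 7 and Corollary 8] showed that nothing beyond this factor is lost: their column generation method converges to at least $1/\rho$ of the optimal utility. Their theorem concerns one fixed problem, and it treats the inner rate-control loop as instantaneous. In an operating network, connections and channels may change before any iteration has converged. A policy then has two handicaps, an imperfect scheduler and ignorance of the future. We determine how large the buffers must be for the second handicap to become negligible beside the first.

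We keep the flow-level model of [1], in which a source loads its whole path at once, and give each link a finite buffer from which traffic may be discarded. Traffic that is never discarded earns utility, including the bounded amount still waiting at the end. Utilities are nonnegative, nondecreasing, continuous, and concave, and paths have at most $L$ links. Our results are the following.

- Against a clairvoyant policy with perfect scheduling and buffer size $W$, our algorithm with buffer size $B$ has ratio $\rho+24(W/B)\ln(L+1)$ on every input and every horizon (Theorem 3). The cost of not knowing the future is thus added to ρ, rather than multiplied by it.
- The algorithm has no inner loop. Each source acts once per slot. The scheduler is called $\lceil\rho/W+12\ln(L+1)/B\rceil$ times per slot, which is once if $W\ge2\rho$ and $B\ge24\ln(L+1)$. Strict concavity, smoothness, and bounded slopes, all assumed in [1], are not needed. The performance bound of [1] follows by taking a constant input (Corollary 4).
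- For $L\ge2$ and $0<\epsilon<\rho/9$, ratio $\rho+\epsilon$ requires $B\ge W\lfloor\log_2L\rfloor/(144\epsilon)$ (Corollary 8). This holds for all online policies that use the scheduler's schedules, even with randomization and unlimited calls. It matches the upper bound up to an absolute constant.

We next review the closest earlier work. For time-invariant or stationary systems, the comparison of imperfect scheduling with a capacity region scaled by $1/\rho$ goes back to Lin and Shroff [2]; see also [3]. Very small buffers can suffice in such systems. The floating queues of [4] have a steady-state error that is exponentially small in the buffer size, under conditions on the dual problem and with problem-dependent constants. Our lower bound excludes this rate for arbitrary inputs.

For arbitrary inputs, the closest result is Neely's universal scheduling [5]. It approaches the utility of a policy with a fixed lookahead, with backlog inversely proportional to the additive error. Its constants grow with the size of the network and with the largest marginal utility. Our bound has neither dependence, and our benchmark has unlimited lookahead. Lim, Jung, and Andrews [6] study the stability of max-weight scheduling under adversarial inputs. Awerbuch, Brinkmann, and Scheideler [7] obtain a $1-\epsilon$ fraction of the offline throughput with buffers $O(L/\epsilon)$ times larger, and Jia, Rajaraman, and Scheideler [8] extend that approach to wireless interference. These two papers treat packets of equal value with hop-by-hop adaptive routing, so their bounds are not directly comparable with ours.

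Several of our tools are borrowed. Exponential link prices are used for admission control in [9]. The right to discard accepted traffic is the *free disposal* of [10], and prices integrated over value levels appear in [11]. Our admission rule is a version of the weighted water-filling rule of Tröbst and Udwani [12], who prove ratio $(1+o(1))\ln L$ in what is, in our terms, the case $B=W$ with no service. Subtracting a threshold to absorb the benchmark's backlog follows [7]. Our lower bounds use martingale prices, in the spirit of information relaxation [13]. Our contribution is to couple value-level admission with an imperfect scheduler, and to prove the resulting trade-off and its optimality.

Section 2 sets up the model, and Section 3 describes the algorithm. Section 4 bounds its performance. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are collected in Appendix B.

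## 2 Problem Description

### 2.1 Network Model

Let $E$ be the set of links. For each link, a number $u_e>0$ is known that bounds the volume it can serve in one slot. In slot $t=1,\dots,T$, there is a finite nonempty set of *schedules*, which are rate vectors in $\prod_e[0,u_e]$. Their convex hull $\mathcal C_t$ consists of the rates reachable by time-sharing. No particular interference model is assumed. Given prices $\lambda\ge0$, the *scheduler* returns a schedule $v$ of the current slot such that

$$\lambda\cdot c\le\rho\,\lambda\cdot v,\qquad\forall c\in\mathcal C_t, \tag{1}$$

where $\rho\ge1$ is known.

Slot $t$ also brings a finite set $S_t$ of sources. A lasting connection is treated as a new source in each slot, so the sets $S_t$ are disjoint. Source $s$ has a path $p_s$ and a utility $U_s$. Throughout, we assume:

- H1: $U_s:[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing.
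- H2: $1\le|p_s|\le L$, where $L$ is known.

We write $U(x)=\sum_t\sum_{s\in S_t}U_s(x_s)$ and $[q]_+=\max\{q,0\}$.

### 2.2 Policies and the Benchmark

Traffic is a fluid. In each slot, a policy with buffer size $B>0$ takes three steps.

1. It admits a volume $x_s$ from each $s\in S_t$. A copy of this traffic is placed at every link of $p_s$.
2. It may discard waiting copies. Afterwards, link $e$ must hold at most $Bu_e$.
3. It selects $c(t)\in\mathcal C_t$, and link $e$ serves at most $c_e(t)$.

Traffic is *retained* as long as none of its copies has been discarded. If $a_s$ is the volume of $s$ retained after slot $T$, the policy earns $U(a)$. Section 4.4 relates this model to hop-by-hop delivery.

Given a vector $x\ge0$, let $\ell_e(t)=\sum_{s\in S_t:e\in p_s}x_s$. For $W>0$, we call $x$ *$W$-feasible* if there are $c(t)\in\mathcal C_t$ such that, with $q_e(0)=0$,

$$q_e(t-1)+\ell_e(t)\le Wu_e,\qquad q_e(t)=[q_e(t-1)+\ell_e(t)-c_e(t)]_+ \tag{2}$$

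for all $e$ and $t$. Let $\mathrm{OPT}_W$ be the supremum of $U$ over these vectors. It is the best utility of a clairvoyant policy with buffer size $W$, since such a policy need not admit traffic that it will discard.

A policy is *online* if it acts without knowing later slots or $T$, and if $c(t)$ time-shares schedules returned by the scheduler in slot $t$. It has *ratio* $r$ if

$$\mathbb E\,U(a)\ge\mathrm{OPT}_W/r-A$$

for every input and every scheduler satisfying (1). The constant $A$ may depend on the network, the parameters, and a bound on the slopes of the utilities, but not otherwise on the input. Our upper bound has $A=0$, and our lower bounds allow any $A$.

## 3 A Single-Timescale Algorithm

The algorithm uses the parameters

$$g=\frac WB\ln(L+1),\qquad R=\rho+12g,\qquad H=\frac{2W}R,\qquad K=\left\lceil\frac RW\right\rceil, \tag{3}$$

and the price function

$$\varphi(q)=\frac{(L+1)^{q/B}-1}{L},\qquad 0\le q\le B. \tag{4}$$

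We extend it by $\varphi(q)=0$ for $q<0$ and $\varphi(q)=1$ for $q>B$.

### 3.1 Describe Each Buffer by Value Levels

Index the traffic of source $s$ by $\xi>0$. The *value* of the traffic at position ξ is the right derivative $y_s(\xi)$ of $U_s$, which is nonincreasing in ξ. Admitting $x_s$ means admitting the positions in $(0,x_s)$. Let $D_s(z)$ be the length, possibly infinite, of $\{\xi>0:y_s(\xi)>z\}$.

For $z>0$, let $u_eQ_e(z)$ be the volume waiting at link $e$ whose value exceeds $z$. The function $Q_e$ is nonincreasing and initially zero. A link serves its most valuable copies first. On overflow, it discards its least valuable copies. Ties are broken by a fixed order of the sources and then by position.

### 3.2 Control the Rates with Truncated Prices

Traffic of value $y$ is charged only for the levels below $y$. For $\xi>0$ with $y_s(\xi)>0$, its charge per unit of value is

$$h_s(\xi)=\frac1{y_s(\xi)}\sum_{e\in p_s}\int_0^{y_s(\xi)}\varphi\!\left(Q_e(z)+\frac\xi{u_e}\right)dz. \tag{5}$$

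**Algorithm 1.** Rate control for source $s$

Admit the volume

$$x_s=\inf\{\xi>0:\ y_s(\xi)=0\ \text{ or }\ h_s(\xi)\ge1\}, \tag{6}$$

and discard any overflow. For $e\in p_s$, this gives

$$Q_e(z)\leftarrow\min\left\{B,\ Q_e(z)+\frac{\min\{x_s,D_s(z)\}}{u_e}\right\}. \tag{7}$$

The volume $x_s$ is finite because $\varphi=1$ on $[B,\infty)$.

### 3.3 Serve the Links by Imperfect Global Scheduling

**Algorithm 2.** One scheduling step

Call the scheduler with the prices

$$\lambda_e=\int_0^\infty\varphi(Q_e(z)-H)\,dz. \tag{8}$$

Use the returned schedule $v$ for a fraction $1/K$ of the slot, so that

$$Q_e(z)\leftarrow\left[Q_e(z)-\frac{v_e}{Ku_e}\right]_+. \tag{9}$$

The prices are finite, since $\varphi(q)\le q/B$ for $q\ge0$ and the waiting traffic has finite total value.

### 3.4 Summary of the Algorithm

**Algorithm 3.** Online cross-layer control

In each slot $t$:

- Step 1: Run Algorithm 1 once for each $s\in S_t$, one source after another, in any order.
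- Step 2: Run Algorithm 2 $K$ times.

A source needs only the state of the links on its path, and a link computes its price from its own state. If the utilities are piecewise linear, each $Q_e$ is a step function. We assume that the one-dimensional problem (6) is solved exactly.

## 4 Performance with Imperfect Global Scheduling

### 4.1 Bounding the Change of a Potential

In this subsection, we subtract constants so that $U_s(0)=0$. Fix a $W$-feasible vector $x^\circ$, with rates $c^\circ(t)$, and put $\tilde x=x^\circ/R$.

For the analysis, we run a *shadow system* beside the algorithm. It admits $\tilde x_s$ immediately after Algorithm 1 has treated $s$. It serves up to $c_e^\circ(t)/(RK)$ on link $e$, most valuable copies first, immediately before each run of Algorithm 2. It never discards. Define its level functions $P_e(z)$ in the same way as $Q_e(z)$. Its total backlog follows (2) scaled by $1/R$. Hence, at all times,

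$$0\le P_e(z)\le \frac WR=\frac H2,\qquad\text{and also}\qquad\frac1K\le\frac H2. \tag{10}$$

Let $\psi(q)=\int_{-\infty}^q\varphi$, and define the potential

$$\Psi=\sum_{e\in E}u_e\int_0^\infty\psi\big(Q_e(z)-P_e(z)\big)\,dz. \tag{11}$$

It is finite, nonnegative, and initially zero. Let $Z$ be the value admitted by the algorithm so far, minus the value of all the copies it has discarded. Finally, let $\kappa=(L+1)^{H/B}$. Then

$$\ln\kappa=\frac{2g}R\le\frac16,\qquad \frac1\kappa\ge1-\frac{2g}R\ge\frac\rho R. \tag{12}$$

**Lemma 1.** *The admissions of source $s$ by the algorithm and by the shadow system together increase $Z-\Psi$ by at least $(2/\kappa-1)U_s(\tilde x_s)$.*

**Lemma 2.** *A shadow service and the following run of Algorithm 2 together increase Ψ by at most $(\kappa-1)/L$ times the value of the shadow copies served.*

Both lemmas are proved in Appendix B.

### 4.2 Performance Bound under Arbitrary Variation

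**Theorem 3: Bound against a clairvoyant policy.** *Assume H1, H2, and (1), and let $B,W>0$. For every input, every horizon, and every $W$-feasible $x^\circ$, the traffic retained by Algorithm 3 satisfies*

$$U(a)\ \ge\ \frac{\rho}{\rho+24g}\,U\!\left(\frac{x^\circ}\rho\right)\ \ge\ \frac{U(x^\circ)}{\rho+24g},\qquad g=\frac WB\ln(L+1). \tag{13}$$

**Proof.** Deferred to Appendix B. □

**Remark 1.** The benchmark covers lookahead policies of the kind used in [5]. Suppose that, in each frame of $F$ slots, the load of every link is at most its service. Then the admitted vector is $2F$-feasible. Indeed, the backlog is the largest excess of load over service on an interval ending at the present moment. Complete frames add no excess, and each of the two incomplete frames adds at most $Fu_e$.

The benchmark also covers every hop-by-hop policy that delivers its traffic within $F$ slots, counting the slot of admission. Such a policy is $F$-feasible, because all admitted traffic that has yet to cross link $e$ does so within $F$ slots.

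**Remark 2.** A bound independent of the slopes requires discarding. Take one link with $u_e=1$ and no service. Offer linear utilities of slopes $1,2,\dots,2^{J-1}$ in successive slots, stopping after each with probability $1/2$. A policy that never discards earns at most $B$ in expectation, while the benchmark earns at least $JW/2$. Repeating the sequence, with idle slots that empty the benchmark's buffer, forces a ratio of at least $JW/(2B)$.

### 4.3 Recovering the Time-Invariant Bound

Consider the problem of [1], with one source set $S$ and one finite set of schedules with hull $\mathcal C$. In this subsection, $U(x)=\sum_{s\in S}U_s(x_s)$. Let $X$ be the set of rate vectors whose link loads are dominated by a point of $\mathcal C$. Let $u_e$ be the largest rate of link $e$. We start with one schedule per link that gives it the rate $u_e$, as in the TDMA initialization of [1].

**Corollary 4: The time-invariant problem.** *Assume H1, H2, and (1), and let $0<\epsilon<1$. A finite run of Algorithm 3, with one scheduler call per slot, yields rates $\hat x\in X$ and explicit time shares supporting them such that*

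$$U(\hat x)\ge(1-\epsilon)\max_{x\in X}U(x/\rho)\ge\frac{1-\epsilon}\rho\max_{x\in X}U(x).$$

*If the schedules from the runs with $\epsilon=1/2,1/4,\dots$ are accumulated, then after finitely many runs the optimum over the accumulated schedules satisfies this bound with $\epsilon=0$.*

**Proof.** Deferred to Appendix B. □

The last statement contains the inequality of [1, Corollary 8]. The scaled benchmark is that of [2]. We include the corollary to show that Theorem 3 covers these known guarantees.

### 4.4 Forwarding Hop by Hop

The flow-level model lets the links of a path serve their copies in any order. With extra relay memory, the physical order can be enforced at a loss that does not grow with time.

**Proposition 5.** *In the setting of Theorem 3, suppose that the paths come from a finite set $\mathcal P$ and the utilities are piecewise linear with slopes in a finite set $Y$. Let $b=(B+1)\max_eu_e$. There is an online store-and-forward policy, using a relay buffer of $2b$ for each triple of path, slope, and hop, whose delivered traffic satisfies (13) up to the additive loss*

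$$(L+1)\,b\,|\mathcal P|\sum_{y\in Y}y.$$

**Proof.** Deferred to Appendix B. □

Unlike the buffers in Theorem 3, this relay memory grows with the number of paths and slopes.

## 5 Worst-Case Examples

In the examples of this section, the links form a line, $u_e=1$, and every source uses the whole line and has $U_s(x)=x$. Utility is then retained volume. The inputs are random and are drawn independently of the policy. The idea is to let the relative worth of the links follow a martingale. An online policy cannot profit from its fluctuations, whereas a clairvoyant policy can.

**Lemma 6.** *In such an example, consider consecutive rounds $r=1,\dots,\tau$, each a block of slots. Suppose that $\mathbb E\tau<\infty$, and that it is known at the start of a round whether it takes place. Let $\mu_1,\dots,\mu_{\tau+1}$ be probability vectors on $E$ such that, given the history to the end of round $r$, the vector $\mu_r$ is known and $\mu_{r+1}$ has mean $\mu_r$.*

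*If an online policy with buffer size $B$ has $\sum_{t\in\text{round }r}\mu_r\cdot c(t)\le b_r$ for each $r$, then the expected increase of its retained volume over these rounds is at most $B+\mathbb E\sum_{r\le\tau}b_r$.*

**Theorem 7: Lower bound for online policies.** *Let $\rho\ge1$, $L\ge2$, and $B,W>0$. Every online policy with buffer size $B$, possibly randomized and with any number of scheduler calls, has ratio at least*

$$\rho+\min\left\{\frac{W\lfloor\log_2L\rfloor}{144B},\ \frac\rho9\right\}. \tag{14}$$

Both statements are proved in Appendix B. For $\rho=1$, the proof does not restrict how the policy finds its schedules. Theorems 3 and 7 together give the following.

**Corollary 8: Optimal buffer size.** *Let $L\ge2$ and $0<\epsilon<\rho/9$. In the model of Section 2, an online policy of ratio $\rho+\epsilon$ exists if $B\ge24W\ln(L+1)/\epsilon$, and none exists if $B<W\lfloor\log_2L\rfloor/(144\epsilon)$.*

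For smaller buffers, a second example is stronger.

**Proposition 9.** *For every integer $M$ with $2\le M\le L$, every online policy with buffer size $B$ has ratio at least $\frac12\min\{\rho M,\ W\lfloor\log_ML\rfloor/B\}$.*

**Proof.** Deferred to Appendix B. □

If $B\ge W$ and $g\ge2\rho$, the choice $M=\lceil g/\rho\rceil$ gives a ratio of $\Omega(g/\log(g/\rho))$, against the upper bound $O(g)$. In this range, our bounds differ by a logarithmic factor.

## 6 Conclusions

In the flow-level model with discarding, the ratio of an imperfect scheduler can be approached even when the network changes arbitrarily and the benchmark knows the future. For nonnegative, nondecreasing, continuous concave utilities, the additional loss is $O((W/B)\log L)$. This is optimal up to a constant factor for $L\ge2$ whenever $(W/B)\log L=O(\rho)$. Two questions remain open: the logarithmic gap for smaller buffers, and the least relay memory needed for hop-by-hop delivery.

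## Appendix A: Preliminaries on Values and Prices

Let $U_s(0)=0$. By H1, $U_s(x)=\int_0^xy_s(\xi)\,d\xi$. Since $y_s$ is nonincreasing, any part of the traffic of $s$ with volume $a$ has total value at most $U_s(a)$. The total value of any collection of copies is the integral over $z>0$ of the volume whose value exceeds $z$. For measurable $f\ge0$, Tonelli's theorem gives

$$\int_0^\infty\min\{x,D_s(z)\}f(z)\,dz=\int_0^x\!\int_0^{y_s(\xi)}f(z)\,dz\,d\xi. \tag{15}$$

Let $\bar q$ be the projection of $q$ onto $[0,B]$. Then $\varphi(q)+1/L=(L+1)^{\bar q/B}/L$. Lowering $q$ by $H$ lowers $\bar q$ by at most $H$, so

$$\varphi(q)\le\kappa\,\varphi(q-H)+\frac{\kappa-1}L,\qquad\forall q\in\mathbb R. \tag{16}$$

We also use

$$\frac2\kappa-\kappa\ge1-3\ln\kappa,\qquad1\le\kappa\le2. \tag{17}$$

The two sides agree at $\kappa=1$, and their difference has derivative $(\kappa-1)(2-\kappa)/\kappa^2\ge0$.

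Finally, H1 implies $U(\beta x)\ge\beta U(x)$ for $0\le\beta\le1$, whether or not $U(0)=0$.

## Appendix B: Remaining Proofs

**Proof of Lemma 1.** Let $Q$ and $Q^+$ be the states before and after (7). Write $y(\xi)=y_s(\xi)$ and

$$\pi(y)=\sum_{e\in p_s}\int_0^y\varphi(Q_e^+(z))\,dz.$$

*The algorithm's admission.* Fix $e\in p_s$ and $z$, and let $m=\min\{x_s,D_s(z)\}$. Since $P_e\ge0$, the term $u_e\psi(Q_e(z)-P_e(z))$ grows by at most $u_e\int_{Q_e(z)}^{Q_e^+(z)}\varphi$. The discarded volume of value above $z$ is $u_e[Q_e(z)+m/u_e-B]_+$. As $\varphi=1$ beyond $B$, these two quantities sum to at most

$$\int_0^m\varphi(Q_e(z)+\xi/u_e)\,d\xi.$$

Integrate over $z$, exchange the integrals, and sum over $e$. The growth of Ψ plus the discarded value is then at most $\int_0^{x_s}y(\xi)h_s(\xi)\,d\xi$. Therefore $Z-\Psi$ grows by at least

$$G=\int_0^{x_s}y(\xi)\big(1-h_s(\xi)\big)\,d\xi.$$

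We claim that

$$G\ge\int_0^\infty\big[y(\xi)-\pi(y(\xi))\big]_+\,d\xi. \tag{18}$$

First let $0<\xi<x_s$. Then $h_s(\xi)<1$ by (6). For $z<y(\xi)$, we have $\min\{x_s,D_s(z)\}\ge\xi$, so $\varphi(Q^+_e(z))\ge\varphi(Q_e(z)+\xi/u_e)$. Thus $y(\xi)h_s(\xi)\le\pi(y(\xi))$, and the integrand of $G$ dominates the integrand in (18).

Now let $\xi>x_s$ and $y(\xi)>0$. By (6), there are positive $\xi'\in[x_s,\xi)$ arbitrarily close to $x_s$ with $h_s(\xi')\ge1$. The integrand in (5) is nonincreasing in $z$, and $y(\xi)\le y(\xi')$. Averaging over the shorter interval therefore gives

$$\sum_{e\in p_s}\int_0^{y(\xi)}\varphi(Q_e(z)+\xi'/u_e)\,dz\ge y(\xi).$$

Let $\xi'\to x_s$. For $z<y(\xi)$, we have $D_s(z)\ge\xi>x_s$, so the left side tends to $\pi(y(\xi))$. Hence the integrand in (18) vanishes at ξ. It also vanishes where $y(\xi)=0$. This proves (18).

*The shadow admission.* By (10), $P_e(z)\le H$ throughout. Using (15), then (16) and H2, we find that Ψ decreases by at least

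$$\sum_{e\in p_s}\int_0^\infty\min\{\tilde x_s,D_s(z)\}\,\varphi(Q^+_e(z)-H)\,dz\ \ge\ \frac1\kappa\int_0^{\tilde x_s}\big(\pi(y(\xi))-(\kappa-1)y(\xi)\big)\,d\xi.$$

Since $\kappa\ge1$, (18) implies

$$G\ge\frac1\kappa\int_0^{\tilde x_s}\big(y(\xi)-\pi(y(\xi))\big)\,d\xi.$$

The two lower bounds sum to $\frac{2-\kappa}\kappa U_s(\tilde x_s)$. □

**Proof of Lemma 2.** Let $m_e(z)$ be the shadow volume of value above $z$ that is served at link $e$. Then $m_e(z)\le c_e^\circ(t)/(RK)$, and the value served is $V=\sum_e\int_0^\infty m_e(z)\,dz$. As $P_e$ stays nonnegative, (16) shows that the shadow service increases Ψ by at most

$$\sum_e\int_0^\infty m_e(z)\varphi(Q_e(z))\,dz\le\frac{\kappa}{RK}\,\lambda\cdot c^\circ(t)+\frac{\kappa-1}LV. \tag{19}$$

Here λ is given by (8), and the shadow service does not change it.

The update (9) increases no term of Ψ. At a level with $Q_e(z)>H$, it lowers $Q_e(z)$ by the full amount $v_e/(Ku_e)\le H/2$. By (10), the argument of ψ stays at least $Q_e(z)-H$, where $Q_e(z)$ is the value before the update. Levels with $Q_e(z)\le H$ contribute nothing to (8). Hence Ψ decreases by at least $\lambda\cdot v/K$.

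By (1) and (12),

$$\frac\kappa R\,\lambda\cdot c^\circ(t)\le\frac{\kappa\rho}R\,\lambda\cdot v\le\lambda\cdot v.$$

The decrease thus cancels the first term on the right of (19). □

**Proof of Theorem 3.** Suppose first that all $U_s(0)=0$. Services leave $Z$ unchanged, and all shadow copies together have value at most $L\,U(\tilde x)$. Summing Lemmas 1 and 2 over all events gives, after slot $T$,

$$Z\ge Z-\Psi\ge\left(\frac2\kappa-1\right)U(\tilde x)-(\kappa-1)U(\tilde x)=\left(\frac2\kappa-\kappa\right)U(\tilde x).$$

By (12) and (17), the last factor is at least $1-6g/R$. Also $U(\tilde x)\ge(\rho/R)U(x^\circ/\rho)$. Hence

$$Z\ge\frac{\rho(\rho+6g)}{(\rho+12g)^2}\,U(x^\circ/\rho)\ge\frac\rho{\rho+24g}\,U(x^\circ/\rho), \tag{20}$$

because $(\rho+6g)(\rho+24g)-(\rho+12g)^2=6\rho g\ge0$.

Admitted traffic that is not retained has had its value subtracted from $Z$ at least once. So $Z$ is at most the value of the retained traffic, which is at most $U(a)$ by Appendix A. This proves the first inequality of (13). Restoring the constants $U_s(0)\ge0$ preserves it, since $\rho/(\rho+24g)\le1$. The second inequality follows from $U(x^\circ/\rho)\ge U(x^\circ)/\rho$. □

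**Proof of Corollary 4.** Present the same instance in every slot, with

$$W=2\rho,\qquad B=\frac{96\ln(L+1)}\epsilon,\qquad T=\left\lceil\frac{2|E|B}\epsilon\right\rceil.$$

Then $K=\lceil1/2+\epsilon/8\rceil=1$ and $\rho/(\rho+24g)=(1+\epsilon/2)^{-1}$. Repeating any $x\in X$ in every slot is $1$-feasible, and hence $W$-feasible.

Let $a(t)$ be the retained volumes of the sources of slot $t$, and let $v(t)$ be the schedule used in that slot. Put $T'=T+|E|B$ and $\hat x=\sum_ta(t)/T'$. Give each $v(t)$ the time share $1/T'$, and each initial schedule the share $B/T'$. The retained traffic through $e$ is at most $\sum_tv_e(t)+Bu_e$, so these shares support $\hat x$. Concavity, $U(0)\ge0$, and Theorem 3 give

$$U(\hat x)\ge\frac1{T'}\sum_tU(a(t))\ge(1+\epsilon/2)^{-2}\,U(x/\rho)\ge(1-\epsilon)U(x/\rho).$$

There are finitely many schedules, so the accumulated collection eventually stops growing. Its optimum then satisfies the bound for arbitrarily small ε, and therefore for $\epsilon=0$. □

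**Proof of Proposition 5.** As before, we may take $U_s(0)=0$. Run Algorithm 3 as bookkeeping and use its schedules. A *class* is a pair consisting of a path $e_1,\dots,e_n$ and a value $y$.

For one class, let $N(t)$ be the volume admitted through slot $t$, minus the volume of its discarded copies at all links. Let $q_j(t)$ be its volume waiting at $e_j$ after slot $t$, and let $\delta_j(t)$ be its volume served there in that slot. Put $V_j=N-q_j$. Then $V_j(t)\le V_j(t-1)+\delta_j(t)$ and $|V_i-V_j|\le B\max_eu_e$. Consequently,

$$V_j(t)\le V_i(t-1)+b,\qquad\forall i,j. \tag{21}$$

Define the real volume of the class that has crossed $e_j$ by $X_j(0)=0$ and

$$X_j(t)=\min\{X_j(t-1)+\delta_j(t),\ X_{j-1}(t-1),\ X_{j+1}(t-1)+2b\},$$

omitting terms with index $0$ or $n+1$. The first link takes its real traffic from the copies that Algorithm 3 serves there, and drops the rest of those copies. By induction, each $X_j$ is nondecreasing. The three terms ensure that a link respects its scheduled rate, forwards only traffic received in earlier slots, and does not overfill the next relay buffer.

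We claim that $X_j(t)\ge V_j(t)-jb$, and argue by induction on $t$. For the first term of the minimum, use $V_j(t)\le V_j(t-1)+\delta_j(t)$. The other two terms are at least $V_{j\mp1}(t-1)-(j-1)b$, and (21) applies.

The delivered volume of the class is therefore at least $N(T)-(L+1)b$. The sum of $yN(T)$ over all classes equals $Z$. The utility of the delivered traffic is at least its total value, so (20) completes the proof. □

**Proof of Lemma 6.** Let $N_r$ be the retained volume after round $r$, and let $q_{r,e}\in[0,B]$ be the part of it waiting at $e$. Then $N_r-q_{r,e}$ is the retained volume already served by $e$. Admissions leave this quantity unchanged and discards cannot raise it, so in round $r$ it grows by at most the service of $e$. Weighting by $\mu_r$ gives

$$N_r-N_{r-1}\le b_r+\mu_r\cdot(q_r-q_{r-1}).$$

Summation by parts gives

$$\sum_{r=1}^\tau\mu_r\cdot(q_r-q_{r-1})=\sum_{r=1}^\tau(\mu_r-\mu_{r+1})\cdot q_r+\mu_{\tau+1}\cdot q_\tau-\mu_1\cdot q_0. \tag{22}$$

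Each term of the sum on the right has conditional mean zero and absolute value at most $B$. Since $\mathbb E\tau<\infty$, that sum has mean zero. The last two terms contribute at most $B$. □

**Proof of Theorem 7.** Put

$$k=\lfloor\log_2L\rfloor,\qquad\gamma=\frac{Wk}B,\qquad M=\left\lceil\frac{8\rho}\gamma\right\rceil,\qquad n=\max\{3,\lceil2W\rceil\},\qquad\sigma=\frac W{2n}.$$

*The input.* The line has $2^k$ links. A *cycle* consists of $k$ phases and begins with all links *live*. In a phase, the live links are split into equal halves $E_0$ and $E_1$, and a number ω starts at $1/2$. The phase consists of rounds of $n$ slots, with one source per slot. After each round, ω moves by $\pm1/(2M)$ with equal probabilities. The phase ends when ω reaches $1$ or $0$, and then only $E_0$ or only $E_1$, respectively, stays live. A phase lasts $M^2$ rounds in expectation.

Let μ spread the mass ω evenly over $E_0$ and the mass $1-\omega$ evenly over $E_1$. Its final value in one phase is its initial value in the next. Thus μ is a martingale over the whole cycle.

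For $|d|\le2\sigma$, let $c^d$ assign the rate

- $2\sigma-(1-\omega)d$ to the links of $E_0$,
- $2\sigma+\omega d$ to the links of $E_1$,
- $1$ to all other links.

These rates lie in $[0,1]$ because $4\sigma\le1$, and $\mu\cdot c^d=2\sigma$. The schedules are $c^{\pm2\sigma}$ and $c^{\pm2\sigma}/\rho$, so every $c^d$ belongs to $\mathcal C_t$. The scheduler returns the better of the two scaled schedules, which satisfies (1).

Each cycle is followed by $\lceil W\rceil$ slots without sources. Their schedules are the all-ones vector $\mathbf 1$ and $\mathbf 1/\rho$, and the scheduler returns the latter.

*The online policy.* Its μ-weighted service in a round is at most $2\sigma n/\rho=W/\rho$. By Lemma 6, its expected gain per cycle is at most

$$\frac{kM^2W}\rho+B=\frac{kM^2W}\rho\left(1+\frac\rho{\gamma M^2}\right)\le\frac{kM^2W}\rho\left(1+\frac1{8M}\right). \tag{23}$$

It gains nothing between cycles.

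*The benchmark.* It ends each round with backlog $W/2$ on every link of the half whose mass is about to fall, and with backlog $0$ on the other half. The half that stays live therefore ends a phase empty, and each phase starts with empty live links.

The benchmark moves to these backlogs linearly over the round. If the required changes per slot on the two halves are $\Delta_0,\Delta_1\in[-\sigma,\sigma]$, then in each slot it admits

$$x=2\sigma+\omega\Delta_0+(1-\omega)\Delta_1\in[\sigma,3\sigma]$$

and uses $c^d$ with $d=\Delta_0-\Delta_1$. The service on $E_i$ is exactly $x-\Delta_i$, as required. The backlog of a link that is no longer live cannot grow, since $x\le1$. Before service, every link holds at most $W/2+3\sigma\le W$. All buffers are emptied between cycles, so this policy is $W$-feasible.

In round $r$, it admits $W+\mu_r\cdot(q_r-q_{r-1})$, where $q_r$ now denotes its own backlog. Apply the identity (22) to one phase. The two boundary terms vanish, and each $(\mu_r-\mu_{r+1})\cdot q_r$ equals $W/(4M)$. Its expected gain per cycle is therefore

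$$kM^2W\left(1+\frac1{4M}\right). \tag{24}$$

*The ratio.* Repeat independent cycles, so that the constant $A$ becomes negligible. By (23) and (24), any valid ratio is at least

$$\rho\,\frac{8M+2}{8M+1}\ge\rho+\frac\rho{9M}.$$

If $\gamma\ge8\rho$, then $M=1$ and the excess is $\rho/9$. Otherwise $M\le16\rho/\gamma$, and the excess is at least $\gamma/144$. □

**Proof of Proposition 9.** Let $k=\lfloor\log_ML\rfloor$ and $n=\lceil W\rceil$, and use $M^k$ links. A cycle starts with all links live and has $k$ phases. In each phase, the live links are split into $M$ equal groups, and there are two rounds of $n$ slots.

The first round opens with the only source of the phase. For each group, it has a schedule giving rate $W/n$ to that group and $0$ to all other links. After this round, one uniformly random group stays live. The second round has a schedule giving rate $0$ to the live links and $1$ to all others. Every schedule is accompanied by its copy scaled by $1/\rho$, and the scheduler returns the best scaled one.

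The benchmark admits $W$ and serves the group that will stay live. All its buffers are empty at the end of the phase, so it earns $kW$ per cycle.

The uniform distribution on the live links is a martingale. Under it, the weighted service of an online policy is at most $W/(\rho M)$ in a first round and is $0$ in a second round. By Lemma 6, the policy earns at most $kW/(\rho M)+B$ per cycle in expectation. Repeating cycles shows that its ratio is at least

$$\frac{kW}{kW/(\rho M)+B}\ge\frac12\min\left\{\rho M,\ \frac{kW}B\right\}.\qquad\square$$
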